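\documentclass[times,sort&compress,3p]{elsarticle}
\journal{}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On the exact size of the remainder in Stute's representation for classical and smooth empirical copula processes}
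\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact Bahadur--Kiefer laws are proved for the uniform remainder in Stute's representation of smooth, possibly data-adaptive empirical copula processes. If the variance of the smoothing distributions is $o(n^{-1}\log\log n)$, the remainder divided by $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ has an almost sure upper limit which is explicit, positive, finite and independent of the smoothing. This follows from a pathwise description of the remainder in terms of the marginal empirical processes. The same description yields a ratio law and a limit distribution for the empirical copula and the empirical beta copula, and exact almost sure limits for empirical Bernstein copulas. The copula is not required to have second-order derivatives.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider independent copies $\bm X_1,\bm X_2,\dots$ of a random vector of dimension $d \geq 2$ with continuous marginal distribution functions (d.f.s) $F_1,\dots,F_d$, and put $\Xc_n = (\bm X_1,\dots,\bm X_n)$. The common d.f.\ $C$ of the vectors $\bm U_i = (F_1(X_{i1}),\dots,F_d(X_{id}))$ is the \emph{copula} of the observations \cite{Skl59}. Since the $\bm U_i$ are not observed, $C$ is estimated from ranks. With $R_{ij}$ the rank of $X_{ij}$ in $X_{1j},\dots,X_{nj}$, the \emph{empirical copula} \cite{Rus76} and the associated process are
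$$
C_n(\bm u) = \frac1n \sum_{i=1}^n \prod_{j=1}^d \1(R_{ij}/n \leq u_j), \qquad \Cb_n(\bm u) = \sqrt n \{C_n(\bm u) - C(\bm u)\}, \qquad \bm u \in [0,1]^d.
$$
We write $g(t) = t(1-t)$, $\ell_n = \log\log n$ and $O_j = \{\bm u \in [0,1]^d : 0 < u_j < 1\}$, and limits are taken as $n \to \infty$. The asymptotic theory of $\Cb_n$ is usually developed under one or both of the following conditions of Segers \cite{Seg12}.

\begin{cond}[First-order smoothness]
\label{cond:first}
For each $j$, the derivative $\dot C_j = \partial C/\partial u_j$ exists and is continuous on $O_j$.
\end{cond}

\begin{cond}[Second-order smoothness]
\label{cond:second}
For all $i,j$, the derivative $\ddot C_{ij} = \partial^2 C/(\partial u_i \partial u_j)$ exists and is continuous on $O_i \cap O_j$, where it satisfies $|\ddot C_{ij}(\bm u)| \leq L_0 / \max\{g(u_i), g(u_j)\}$ for some constant $L_0$.
\end{cond}

Set $\dot C_j = 0$ outside $O_j$. Denote by $G_n$ the empirical d.f.\ of $\bm U_1,\dots,\bm U_n$ and by $G_{n,j}$ its margins, let $\alpha_n = \sqrt n (G_n - C)$ and $\alpha_{n,j}(t) = \sqrt n\{G_{n,j}(t) - t\}$, and define
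$$
\tilde\Cb_n(\bm u) = \alpha_n(\bm u) - \sum_{j=1}^d \dot C_j(\bm u)\alpha_{n,j}(u_j), \qquad r_n = n^{-1/4}(\log n)^{1/2}\ell_n^{1/4}.
$$
\emph{Stute's representation} is the statement that $\sup_{\bm u}|\Cb_n(\bm u) - \tilde\Cb_n(\bm u)| = O(r_n)$ almost surely. It goes back to \cite{Stu84} and was proved under Conditions~\ref{cond:first} and~\ref{cond:second} in \cite[Proposition~4.2]{Seg12}. A non-asymptotic upper bound suited to high dimensions is given in \cite{BucPak24}.

We are concerned with the smooth estimators of Kojadinovic and Yi \cite{KojYi24}. For each $\bm u \in [0,1]^d$, let $\nu_{\bm u}$ be a probability measure on $[0,1]^d$ with mean $\bm u$, which may depend on $n$ and on $\Xc_n$, and whose $j$th margin depends on $\bm u$ through $u_j$ only. Let $\bm W_{\bm u} = (W_{1,u_1},\dots,W_{d,u_d})$ have law $\nu_{\bm u}$, and let $\Pr^*$ and $\Ex^*$ refer to these smoothing variables, the data being held fixed. The estimator, its process and the remainder to be studied are
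$$
C_n^\nu(\bm u) = \Ex^* C_n(\bm W_{\bm u}), \qquad \Cb_n^\nu = \sqrt n(C_n^\nu - C), \qquad \Delta_n = \sup_{\bm u \in [0,1]^d}|\Cb_n^\nu(\bm u) - \tilde\Cb_n(\bm u)|.
$$
The choice $\bm W_{\bm u} = \bm u$ gives back $C_n$. If the $mW_{j,u_j}$ are independent and binomial with parameters $m$ and $u_j$, one obtains the \emph{empirical Bernstein copula} of degree $m$ \cite{SanSat04}, which for $m = n$ is the \emph{empirical beta copula} \cite{SegSibTsu17}. Data-adaptive members of the class are proposed in \cite{KojYi24,KojMar26}. Under Conditions~\ref{cond:first} and~\ref{cond:second}, and assuming that $W_{j,t}$ has variance at most $\kappa n^{-\gamma} g(t)$ for some $\kappa > 0$ and $\gamma \in [1,2)$, Kojadinovic \cite[Theorem~2.2]{Koj22} proved that
\begin{equation}
\label{eq:known}
\Delta_n = O\big(n^{(3-4\gamma)/6} + r_n + n^{-\gamma/5}(\log n)^{1/2}\ell_n^{1/2}\big) \qquad \text{almost surely}.
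\end{equation}
This bound is $O(n^{-1/6})$ for the empirical beta copula, and it reaches $O(r_n)$ only for $\gamma > 5/4$.

Much more is known about the univariate prototype of $\Delta_n$, the uniform Bahadur--Kiefer remainder. Kiefer \cite{Kie70} showed that its ratio to $r_n$ has upper limit $2^{-1/4}$. It is moreover almost surely equivalent to $n^{-1/4}(\log n)^{1/2}\sup_t|\alpha_{n,1}(t)|^{1/2}$ \cite{Kie70,DehMas90}, which identifies its limit distribution. For the unsmoothed process $\Cb_n$ with independent components, Deheuvels \cite{Deh09} gave a multivariate extension of Kiefer's strong law (see also \cite{DehPecYor06}), and we claim no priority in that special case. For bivariate copulas with continuous second-order derivatives on $[0,1]^2$, Theorem~2.4 of \cite{BouZar11} states the bound $3 \times 2^{-3/4} + 2^{3/4} \approx 3.47$ for the upper limit of $\Delta_n/r_n$ without smoothing. We are not aware of an exact result for a general copula, or for any smooth estimator in the above class.

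This note supplies such results. In the whole range covered by~\eqref{eq:known}, and under a weaker condition on $C$, we show that the exact order of $\Delta_n$ is $r_n$ and we compute the constant. We also obtain the counterparts of Kiefer's ratio law and limit distribution, in which the effect of the smoothing becomes visible, and we treat wider smoothing distributions, corresponding to $\gamma < 1$.

\section{Main results}
\label{sec:main}

Condition~\ref{cond:second} will be replaced by a bound on the Taylor remainder $T(\bm u,\bm v) = C(\bm v) - C(\bm u) - \sum_{j=1}^d \dot C_j(\bm u)(v_j - u_j)$.

\begin{cond}[Taylor remainder]
\label{cond:taylor}
There are constants $L > 0$ and $p \in [3/2,2]$ such that
$$
|T(\bm u,\bm v)| \leq L \sum_{j=1}^d \frac{|v_j - u_j|^p}{g(u_j)^{p/2}}, \qquad \bm u,\bm v \in [0,1]^d,
$$
with the conventions $0/0 = 0$ and $x/0 = \infty$ for $x > 0$.
\end{cond}

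Conditions~\ref{cond:first} and~\ref{cond:second} imply Condition~\ref{cond:taylor} with $p = 2$; see Section~\ref{sec:compl}. With $p = 3/2$, the condition also covers every copula whose gradient is H\"older continuous of order $1/2$ on the open cube.

\begin{cond}[Spread of the smoothing]
\label{cond:var}
There are deterministic numbers $b_n \geq 0$, with $b_n^2 = O(n^{-\gamma})$ for some $\gamma > 0$, such that, almost surely for all large $n$, $\Ex^*(W_{j,t} - t)^2 \leq b_n^2\, g(t)$ for all $j$ and all $t \in [0,1]$.
\end{cond}

Put $s_j(\bm u) = [\dot C_j(\bm u)\{1 - \dot C_j(\bm u)\}]^{1/2} \in [0,1/2]$. Let $\Sigma(\bm u)$ be the covariance matrix of $(\1(U_{11} \leq u_1),\dots,\1(U_{1d} \leq u_d))$, and let $\Ec(\bm u) = \{\Sigma(\bm u)^{1/2}\bm y : |\bm y|_2 \leq 1\}$, where $|\cdot|_2$ is the Euclidean norm.

\begin{thm}
\label{thm:lil}
Under Conditions~\ref{cond:first},~\ref{cond:taylor} and~\ref{cond:var} with $nb_n^2 = o(\log\log n)$, almost surely,
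\begin{equation}
\label{eq:lil}
\limsup_{n \to \infty} \frac{n^{1/4}\Delta_n}{(\log n)^{1/2}(\log\log n)^{1/4}} = K(C), \qquad \text{where} \qquad K(C) = 2^{1/4}\sup_{\bm u \in [0,1]^d}\ \sup_{\bm x \in \Ec(\bm u)} \sum_{j=1}^d s_j(\bm u)|x_j|^{1/2}.
\end{equation}
Furthermore, $2^{-5/4} \leq K(C) \leq 2^{-5/4}d$.
\end{thm}

The assumptions of~\eqref{eq:known} imply those of Theorem~\ref{thm:lil}, and the dependence of $\nu_{\bm u}$ on the data is arbitrary. For a nonsingular bivariate Gaussian copula with Kendall's tau $\tau$, the constant is
\begin{equation}
\label{eq:gauss}
K(C) = 2^{-1/2}(1 + |\tau|)^{1/4}.
\end{equation}
The exponent $3/2$ in Condition~\ref{cond:taylor} cannot be lowered: for each $p \in (1,3/2)$ there is a copula satisfying the corresponding inequality for which the upper limit in~\eqref{eq:lil} is infinite. Both facts are verified in Section~\ref{sec:compl}.

Theorem~\ref{thm:lil} is a consequence of a statement which describes $\Delta_n$ at every large $n$. With $W'_{j,t}$ an independent copy of $W_{j,t}$ under $\Pr^*$, let
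$$
S_{n,j}(t) = \Ex^*|W_{j,t} - G_{n,j}(t)| - \tfrac12\Ex^*|W_{j,t} - W'_{j,t}|, \qquad \Lambda_n = \sup_{\bm u \in [0,1]^d}\sum_{j=1}^d s_j(\bm u)S_{n,j}(u_j)^{1/2}.
$$
In the language of forecasting, $S_{n,j}(t) \geq 0$ is the \emph{continuous ranked probability score} \cite{GneRaf07} of the law of $W_{j,t}$ at the point $G_{n,j}(t)$. We also need the scale of the problem and a measure of how fast the centered smoothing margins vary with $t$:
\begin{gather*}
H_n = b_n + D_n, \qquad \text{where} \qquad D_n = \max_j\sup_{t \in [0,1]}|G_{n,j}(t) - t|, \\
\omega_n = \max_j \sup_{|t-t'| \leq 1/\log n}\int_\R \{\Pr^*(W_{j,t} - t \geq x) - \Pr^*(W_{j,t'} - t' \geq x)\}^2\,\dd x.
\end{gather*}
As shown in Section~\ref{sec:proof}, Condition~\ref{cond:var} implies that $S_{n,j}(t) \leq H_n$ and $\omega_n \leq b_n$.

\begin{thm}
\label{thm:path}
Under Conditions~\ref{cond:first},~\ref{cond:taylor} and~\ref{cond:var}, almost surely,
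$$
\Lambda_n - \frac d2\,\omega_n^{1/2} - \eps_n \leq \frac{\Delta_n}{\{2\log(1/H_n)\}^{1/2}} \leq \Lambda_n + \eps_n, \qquad \text{where} \qquad \eps_n = o(H_n^{1/2}) + O\big(n^{1/2}b_n^p(\log n)^{-1/2}\big).
$$
\end{thm}

In particular, $\Delta_n = O(r_n + n^{-\gamma/4}(\log n)^{1/2} + n^{(1-p\gamma)/2})$ almost surely for every $\gamma > 0$. The last term accounts for the smoothing bias and cannot be omitted (Section~\ref{sec:compl}). When it is not negligible, we obtain a bound on the order but no exact constant. Otherwise, the two sides in Theorem~\ref{thm:path} match as soon as the smoothing margins have a limiting shape.

\begin{cond}[Limiting shape]
\label{cond:shape}
Either $b_n = 0$ for all $n$, or $b_n > 0$ and there is a non-degenerate random variable $Z$ such that, almost surely, for every $j$ and every sequence $t_n \to t \in (0,1)$, the law of $(W_{j,t_n} - t_n)/\{b_n\, g(t_n)^{1/2}\}$ under $\Pr^*$ converges weakly to that of $Z$.
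\end{cond}

By the central limit theorem, binomial margins of degree $m = m_n \to \infty$ satisfy this condition with $b_n = m^{-1/2}$ and $Z$ standard normal. Nothing is assumed about the dependence between the components of $\bm W_{\bm u}$, which can be fitted to the data as in \cite{KojYi24,KojMar26}. When $b_n = 0$, the law of $Z$ plays no role and may be taken to be standard normal. With $Z'$ an independent copy of $Z$, define, for $\sigma,\lambda \geq 0$, $x \in \R$ and bounded functions $\bm f = (f_1,\dots,f_d)$ on $[0,1]$,
\begin{gather*}
\psi(\sigma,x) = \Ex|\sigma Z - x| - \frac\sigma2\Ex|Z - Z'|, \qquad \Gamma_\lambda(\bm f) = \sup_{\bm u \in [0,1]^d}\sum_{j=1}^d s_j(\bm u)\,\psi\big(\lambda g(u_j)^{1/2}, f_j(u_j)\big)^{1/2}, \\
K'(C) = \sup_{\bm u \in [0,1]^d}\sum_{j=1}^d s_j(\bm u)\,g(u_j)^{1/4}.
\end{gather*}
Thus $\psi(0,x) = |x|$ and $\Gamma_\lambda(\bm 0) = \{\lambda\psi(1,0)\}^{1/2}K'(C)$. Finally, let $\bm\alpha_n = (\alpha_{n,1},\dots,\alpha_{n,d})$. Its weak limit $\bm B = (B_1,\dots,B_d)$ consists of jointly Gaussian Brownian bridges with $\Ex\{B_i(t)B_j(t')\} = \Pr(U_{1i} \leq t, U_{1j} \leq t') - tt'$.

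\begin{cor}
\label{cor:ratio}
Under Conditions~\ref{cond:first},~\ref{cond:taylor},~\ref{cond:var} and~\ref{cond:shape} with $nb_n^{2p-1} = o(\log n)$,
\begin{equation}
\label{eq:ratio}
\frac{n^{1/4}\Delta_n}{\{2\log(1/H_n)\}^{1/2}\,\Gamma_{\sqrt n b_n}(\bm\alpha_n)} \to 1 \qquad \text{almost surely}.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(i)] If $\sqrt n b_n \to \lambda \in [0,\infty)$, then $n^{1/4}(\log n)^{-1/2}\Delta_n$ converges in distribution to $\Gamma_\lambda(\bm B)$. If in addition $0$ is a median of $Z$, its lower limit is almost surely $\{\lambda\psi(1,0)\}^{1/2}K'(C)$.
\item[(ii)] If $\{n/(2\ell_n)\}^{1/2}b_n \to \lambda \in [0,\infty)$, then~\eqref{eq:lil} holds with $|x_j|$ replaced by $\psi(\lambda g(u_j)^{1/2},x_j)$.
\item[(iii)] If $nb_n^2/\ell_n \to \infty$, then $\Delta_n/\{b_n\log(1/b_n)\}^{1/2} \to \{2\psi(1,0)\}^{1/2}K'(C)$ almost surely.
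\end{itemize}
\end{cor}

For the convergence in distribution, $\Delta_n$ is understood to be measurable; all other statements are pathwise. The constant in (ii) tends to infinity with $\lambda$, so that $o(\log\log n)$ cannot be replaced by $O(\log\log n)$ in Theorem~\ref{thm:lil}.

For the classical empirical copula,~\eqref{eq:ratio} says that, almost surely,
$$
\sup_{\bm u \in [0,1]^d}|\Cb_n(\bm u) - \tilde\Cb_n(\bm u)| \sim n^{-1/4}(\log n)^{1/2}\sup_{\bm u \in [0,1]^d}\sum_{j=1}^d \big[\dot C_j(\bm u)\{1 - \dot C_j(\bm u)\}\,|\alpha_{n,j}(u_j)|\big]^{1/2}.
$$
The square roots are added because, on small cubes, the remainder is close to a sum of $d$ functions of one variable, which can be maximized separately.

The empirical beta copula corresponds to (i) with $\lambda = 1$ and $\psi(1,0) = (\sqrt2 - 1)/\sqrt\pi$. It shares the upper limit~\eqref{eq:lil} with $C_n$, but the lower limit of $n^{1/4}(\log n)^{-1/2}\Delta_n$ is positive for the former and zero for the latter. For Bernstein degrees $m \sim n^\gamma$ with $2/3 \leq \gamma < 1$, and $p = 2$, part (iii) gives $m^{1/4}(\log m)^{-1/2}\Delta_n \to \{(\sqrt2 - 1)/\sqrt\pi\}^{1/2}K'(C)$ almost surely. In the regime of (iii), the worst case over the whole class can also be determined.

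\begin{cor}
\label{cor:worst}
Under Conditions~\ref{cond:first},~\ref{cond:taylor} and~\ref{cond:var} with $nb_n^{2p-1} = o(\log n)$ and $nb_n^2/\ell_n \to \infty$,
$$
\limsup_{n \to \infty} \frac{\Delta_n}{\{b_n\log(1/b_n)\}^{1/2}} \leq K'(C) \qquad \text{almost surely}.
$$
Equality holds when $W_{j,t}$ takes the values $t \pm \min\{b_n\, g(t)^{1/2}, t, 1-t\}$ with equal probabilities.
\end{cor}

\section{Proof of Theorem~\ref{thm:path}}
\label{sec:proof}

The conditions of the theorem are in force throughout this section. Unless a probability is being estimated, we argue on an event of probability one and for $n$ large. The letter $c$ stands for positive constants depending only on $d$, $L$ and $\gamma$, and all $o$ and $O$ terms are uniform in the points and indices involved.

The laws of Chung \cite{Chu49} and Mogul'skii \cite{Mog80} state that $\limsup \ell_n^{-1/2}\sup_t|\alpha_{n,j}(t)| = 2^{-1/2}$ and $\liminf \ell_n^{1/2}\sup_t|\alpha_{n,j}(t)| = \pi/\sqrt8$ almost surely. Hence, with $\beta = \min(\gamma,1)/3$,
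\begin{equation}
\label{eq:H}
(n\ell_n)^{-1/2} \leq D_n \leq (\ell_n/n)^{1/2}, \qquad (n\ell_n)^{-1/2} \leq H_n \leq n^{-\beta}.
\end{equation}
Put $e_n = (H_n\log n)^{1/2}$ and $\mu_n(x) = (x\log n)^{1/2} + n^{-1/2}\log n$, $x \geq 0$. The function $\mu_n$ is concave and increasing, and $\mu_n(x_n) = o(e_n)$ whenever $x_n = o(H_n)$. By~\eqref{eq:H}, $\log(1/H_n)$ is of exact order $\log n$, so that a contribution $o(e_n)$ to $\Delta_n$ is absorbed in $\eps_n$.

As in \cite{Stu84,Seg12}, we express ranks through quantile functions. Let $q_{n,j}(w)$ be the $\lceil nw\rceil$th smallest of $U_{1j},\dots,U_{nj}$ if $w \in [1/n,1-1/n]$, and let it be $0$ if $w < 1/n$ and $1$ if $w > 1-1/n$. Then $|G_{n,j}\{q_{n,j}(w)\} - w| \leq 1/n$, and the indicators $\1(R_{ij}/n \leq w)$ and $\1\{U_{ij} \leq q_{n,j}(w)\}$ differ for at most one $i$. Given $\bm u$, let $\bm V$ have components $V_j = q_{n,j}(W_{j,u_j})$. It follows that
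\begin{align*}
\sqrt n\{C_n(\bm W_{\bm u}) - C(\bm u)\} &= \alpha_n(\bm V) + \sum_{j=1}^d \dot C_j(\bm u)\sqrt n(V_j - u_j) + \sqrt n\,T(\bm u,\bm V) + O(n^{-1/2}), \\
\sqrt n(V_j - u_j) &= \sqrt n(W_{j,u_j} - u_j) - \alpha_{n,j}(V_j) + O(n^{-1/2}).
\end{align*}
Since $\Ex^*\bm W_{\bm u} = \bm u$, we arrive at the decomposition
\begin{equation}
\label{eq:decomp}
\Cb_n^\nu(\bm u) - \tilde\Cb_n(\bm u) = \sqrt n\,\Ex^*T(\bm u,\bm V) + \Ex^*A_n(\bm u,\bm V) + O(n^{-1/2}),
\end{equation}
where
$$
A_n(\bm u,\bm v) = \alpha_n(\bm v) - \alpha_n(\bm u) - \sum_{j=1}^d \dot C_j(\bm u)\{\alpha_{n,j}(v_j) - \alpha_{n,j}(u_j)\}.
$$
Unlike the decomposition in \cite{Koj22}, it keeps the effects of ranking and smoothing together. The theorem is obtained by applying Lemma~\ref{lem:taylor} to the first term in~\eqref{eq:decomp} and Lemma~\ref{lem:sup} to the second.

The quantities $S_{n,j}$ and $\omega_n$ enter as follows. For an integrable variable $Y$, let $k_Y(x) = \Pr^*(Y \geq x) - \1(x \leq 0)$, $x \in \R$. With $\|\cdot\|_1$ and $\|\cdot\|_2$ the Lebesgue norms on $\R$, any two such variables satisfy
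\begin{equation}
\label{eq:k}
\|k_Y - k_{\tilde Y}\|_2^2 \leq \|k_Y - k_{\tilde Y}\|_1 \leq \Ex^*|Y - \tilde Y|,
\end{equation}
and both norms are unchanged when the same constant is added to $Y$ and $\tilde Y$. For constants $y$ and $y'$ we have $\int k_y(x)k_{y'}(x)\,\dd x = (|y| + |y'| - |y-y'|)/2$. Fubini's theorem then gives the classical identity $\|k_Y\|_2^2 = \Ex^*|Y| - \frac12\Ex^*|Y - Y'|$, with $Y'$ an independent copy of $Y$; see, e.g., \cite{GneRaf07}. Therefore
\begin{equation}
\label{eq:S}
S_{n,j}(t) = \|k_{Y_{j,t}}\|_2^2, \qquad \text{where} \qquad Y_{j,t} = W_{j,t} - G_{n,j}(t) = (W_{j,t} - t) - n^{-1/2}\alpha_{n,j}(t).
\end{equation}
By Condition~\ref{cond:var}, $\Ex^*Y_{j,t}^2 \leq b_n^2 + D_n^2 \leq H_n^2$, so that $S_{n,j}(t) \leq \Ex^*|Y_{j,t}| \leq H_n$. Also $\Ex^*|W_{j,t} - t| \leq b_n/2$, so that $\omega_n \leq b_n$ by~\eqref{eq:k}.

For a box $Q = \prod_j(x_j,y_j] \subset [0,1]^d$, write $P(Q) = \Pr(\bm U_1 \in Q)$ and $\alpha_n(Q) = n^{-1/2}\sum_{i=1}^n\{\1(\bm U_i \in Q) - P(Q)\}$.

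\begin{lem}
\label{lem:basic}
Almost surely for large $n$, for all boxes $Q$, all $\bm u \in [0,1]^d$ and all $j$,
\begin{gather}
\label{eq:box}
|\alpha_n(Q)| \leq c\,\mu_n\{P(Q)\}, \\
\label{eq:V2}
\Ex^*(V_j - u_j)^2 \leq c(b_n^2 + \ell_n^2/n)\,g(u_j) \leq c\,\ell_n^3H_n^2\,g(u_j), \\
\label{eq:VY}
\Ex^*|V_j - u_j - Y_{j,u_j}| = o(H_n), \qquad \Ex^*|V_j - u_j| \leq 2H_n.
\end{gather}
\end{lem}

\begin{proof}[\bf Proof]
By Bernstein's inequality, $|\alpha_n(Q)|$ exceeds $\{2P(Q)x\}^{1/2} + n^{-1/2}x$ with probability at most $2e^{-x}$. Taking $x = (2d+2)\log n$, the Borel--Cantelli lemma gives~\eqref{eq:box} for the at most $(n+1)^{2d}$ boxes with vertices in $n^{-1}\Z^d$. Any box lies between two such boxes $Q^- \subset Q^+$, the first possibly empty, with $P(Q^+ \setminus Q^-) \leq 2d/n$. Then $|\alpha_n(Q)| \leq \max|\alpha_n(Q^\pm)| + 2dn^{-1/2}$, and~\eqref{eq:box} follows.

Next, let $w_n = 25\ell_n/n$. By Theorem~2 of Cs\"org\H{o} and R\'ev\'esz \cite{CsoRev78},
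$$
\limsup_{n \to \infty}\sup_{w_n \leq w \leq 1-w_n}\frac{\sqrt n\,|q_{n,j}(w) - w|}{\{g(w)\ell_n\}^{1/2}} \leq 4 \qquad \text{almost surely}.
$$
For $1/n \leq w < w_n$, monotonicity gives $|q_{n,j}(w) - w| \leq \max\{q_{n,j}(w_n),w_n\} \leq 2w_n$, while $g(w) \geq 1/(2n)$. For $w < 1/n$, we have $|q_{n,j}(w) - w| = w \leq \{2g(w)/n\}^{1/2}$. The same arguments apply near $1$. Hence
\begin{equation}
\label{eq:q}
|q_{n,j}(w) - w| \leq c\,\ell_n\{g(w)/n\}^{1/2}, \qquad w \in [0,1].
\end{equation}
As $g$ is concave, $\Ex^*g(W_{j,u_j}) \leq g(u_j)$. The first inequality in~\eqref{eq:V2} thus follows from~\eqref{eq:q} and Condition~\ref{cond:var}, and the second from~\eqref{eq:H}. Finally,
$$
V_j - u_j - Y_{j,u_j} = -n^{-1/2}\{\alpha_{n,j}(V_j) - \alpha_{n,j}(u_j)\} + \{G_{n,j}(V_j) - W_{j,u_j}\}.
$$
By~\eqref{eq:box},~\eqref{eq:V2} and Jensen's inequality, the mean absolute value of this variable is at most $cn^{-1/2}\mu_n(\ell_n^{3/2}H_n) + 1/n$, which is $o(H_n)$ by~\eqref{eq:H}. Since $\Ex^*|Y_{j,u_j}| \leq H_n$, this proves~\eqref{eq:VY}.
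\end{proof}

\begin{lem}
\label{lem:taylor}
Almost surely, $\sup_{\bm u}\sqrt n\,\Ex^*|T(\bm u,\bm V)| = O(n^{1/2}b_n^p) + o(e_n)$.
\end{lem}

\begin{proof}[\bf Proof]
If $g(u_j) = 0$, then $V_j = u_j$ with $\Pr^*$-probability one. As $p \leq 2$, Condition~\ref{cond:taylor}, Jensen's inequality and~\eqref{eq:V2} give $\Ex^*|T(\bm u,\bm V)| \leq c\{b_n^p + (\ell_n/\sqrt n)^p\}$. As $p \geq 3/2$, we have $\sqrt n(\ell_n/\sqrt n)^p \leq n^{-1/4}\ell_n^{3/2}$. This is $o(e_n)$, because $e_n \geq (n\ell_n)^{-1/4}(\log n)^{1/2}$ by~\eqref{eq:H}.
\end{proof}

We now localize. Let $\eta_n = 1/\log n$ and $\delta_n = 2^{-\lfloor\sqrt{\log n}\rfloor}$. Thus $\delta_n$ tends to zero faster than any power of $\eta_n$, while $1/\delta_n = n^{o(1)}$. The unit cube is covered by the \emph{cells} $\bm z + [0,\delta_n]^d$, where $\bm z \in \Zc_n = \{0,\delta_n,\dots,1-\delta_n\}^d$. Let $J(\bm z) = \{j : \eta_n \leq z_j \leq 1-\eta_n\}$. Denote by $\bm y[j,x]$ the vector $\bm y$ with its $j$th component replaced by $x$, and put
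$$
M_{j,\bm z}(x) = \alpha_n(\bm z[j,x]) - \dot C_j(\bm z)\alpha_{n,j}(x), \qquad \Xi_{j,\bm z}(t) = \Ex^*\{M_{j,\bm z}(t + Y_{j,t}) - M_{j,\bm z}(t)\},
$$
where $M_{j,\bm z}$ is extended to $\R$ by its values at $0$ and $1$. Since $C$ has uniform margins,~\eqref{eq:box} gives
\begin{equation}
\label{eq:M}
|M_{j,\bm z}(x) - M_{j,\bm z}(x')| \leq c\,\mu_n(|x-x'|), \qquad x,x' \in \R.
\end{equation}

\begin{lem}
\label{lem:add}
There is a deterministic sequence $\rho_n \to 0$ such that, for large $n$,
\begin{equation}
\label{eq:mod}
|\dot C_j(\bm y) - \dot C_j(\bm y')| \leq \rho_n \qquad \text{if} \qquad y_j,y_j' \in [\eta_n/2,1-\eta_n/2] \quad \text{and} \quad |\bm y - \bm y'|_\infty \leq 2\delta_n.
\end{equation}
Furthermore, almost surely, uniformly in $\bm z \in \Zc_n$ and in $\bm u$ in the cell of $\bm z$,
\begin{align}
\label{eq:addA}
\Ex^*A_n(\bm u,\bm V) &= \sum_{j \in J(\bm z)}\Xi_{j,\bm z}(u_j) + o(e_n), \\
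\label{eq:addS}
\sum_{j=1}^d s_j(\bm u)S_{n,j}(u_j)^{1/2} &= \sum_{j \in J(\bm z)}s_j(\bm z)S_{n,j}(u_j)^{1/2} + o(H_n^{1/2}).
\end{align}
\end{lem}

\begin{proof}[\bf Proof]
Let $x = \delta_n^{1/2}$, which is smaller than $\eta_n/2$. Since $g(y_j) \geq \eta_n/4$, Condition~\ref{cond:taylor} shows that $\dot C_j(\bm y)$ differs from the quotient $\{C(\bm y[j,y_j+x]) - C(\bm y)\}/x$ by at most $4Lx^{1/2}/\eta_n$, and likewise for $\bm y'$. By the Lipschitz property of copulas, the two quotients differ by at most $4d\delta_n/x$. Hence~\eqref{eq:mod} holds with $\rho_n = 4d\delta_n^{1/2} + 8L\delta_n^{1/4}/\eta_n$.

For $\bm v \in [0,1]^d$, let $\bm y^j = (v_1,\dots,v_{j-1},u_j,\dots,u_d)$ and $I_j(\bm y) = \alpha_n(\bm y[j,v_j]) - \alpha_n(\bm y[j,u_j])$. By telescoping, $A_n = \sum_{j=1}^d A_{n,j}$, where
$$
A_{n,j}(\bm u,\bm v) = I_j(\bm y^j) - \dot C_j(\bm u)\{\alpha_{n,j}(v_j) - \alpha_{n,j}(u_j)\},
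$$
and~\eqref{eq:box} gives
\begin{equation}
\label{eq:Aj}
|A_{n,j}(\bm u,\bm v)| \leq c\,\mu_n(|v_j - u_j|).
\end{equation}

\emph{Terms with $j \notin J(\bm z)$:} Here $g(u_j) \leq 2\eta_n$, so that $\Ex^*|V_j - u_j| \leq c(\ell_n^3\eta_n)^{1/2}H_n = o(H_n)$ by~\eqref{eq:V2}. Hence $\Ex^*|A_{n,j}(\bm u,\bm V)| = o(e_n)$ by~\eqref{eq:Aj} and Jensen's inequality, and $S_{n,j}(u_j) \leq \Ex^*|Y_{j,u_j}| = o(H_n)$ by~\eqref{eq:VY}.

\emph{Terms with $j \in J(\bm z)$:} By~\eqref{eq:mod}, $|\dot C_j(\bm u) - \dot C_j(\bm z)| \leq \rho_n$. Thus $|s_j(\bm u) - s_j(\bm z)| \leq \rho_n^{1/2}$, which completes the proof of~\eqref{eq:addS}.

Suppose that $|\bm v - \bm u|_\infty \leq \delta_n$, so that $|\bm y^j - \bm z|_\infty \leq 2\delta_n$. Pass from $I_j(\bm y^j)$ to $I_j(\bm z)$ by changing the components other than the $j$th one at a time. A step from $\bm y$ to $\bm y'$ changes $I_j$ by $\pm\alpha_n(Q)$, where $Q$ is a box with
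$$
P(Q) = \left|\int_{u_j}^{v_j}\{\dot C_j(\bm y'[j,x]) - \dot C_j(\bm y[j,x])\}\,\dd x\right| \leq \rho_n|v_j - u_j|,
$$
again by~\eqref{eq:mod}. Replacing $\dot C_j(\bm u)$ by $\dot C_j(\bm z)$ changes $A_{n,j}$ by at most $c\rho_n\mu_n(|v_j - u_j|) \leq c\mu_n(\rho_n|v_j - u_j|)$. If instead $|\bm v - \bm u|_\infty > \delta_n$, we use~\eqref{eq:M},~\eqref{eq:Aj} and $|v_j - u_j| \leq |\bm v - \bm u|_\infty^2/\delta_n$. In both cases,
$$
\big|A_{n,j}(\bm u,\bm v) - \{M_{j,\bm z}(v_j) - M_{j,\bm z}(u_j)\}\big| \leq c\,\mu_n\big(\rho_n|v_j - u_j| + |\bm v - \bm u|_\infty^2/\delta_n\big).
$$
For $\bm v = \bm V$, the argument of $\mu_n$ has $\Ex^*$-expectation at most $2\rho_nH_n + c\ell_n^3H_n^2/\delta_n$ by Lemma~\ref{lem:basic}, and this is $o(H_n)$ because $H_n \leq n^{-\beta}$. The right-hand side therefore has expectation $o(e_n)$. Finally, $\Ex^*|M_{j,\bm z}(V_j) - M_{j,\bm z}(u_j + Y_{j,u_j})| = o(e_n)$ by~\eqref{eq:VY} and~\eqref{eq:M}. This proves~\eqref{eq:addA}.
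\end{proof}

The next lemma is a finite-dimensional variant of the functional laws for increments of empirical processes due to Deheuvels and Mason \cite{DehMas92} and Mason \cite{Mas04}. Its proof follows their scheme of blocking and Poissonization, and the use of such laws in Bahadur--Kiefer problems is also classical; see, e.g., \cite{Deh00}. We give the details because we need the result in every cell and at every scale simultaneously. This uniformity is what allows the smoothing to depend on the data.

Let $\Hc_n$ be the set of integer powers of $2$ in $[n^{-2/3},n^{-\beta}]$, and fix $N \in \N$. For $\bm z \in \Zc_n$, $j \in J(\bm z)$, $h \in \Hc_n$ and $t \in \Tc_{j,\bm z,h} = h\Z \cap [z_j,z_j+\delta_n]$, let $\bm\zeta_{j,\bm z,h}(t) \in \R^{2N}$ have components
$$
\frac{M_{j,\bm z}(t+lh) - M_{j,\bm z}(t+(l-1)h)}{\{2h\log(1/h)\}^{1/2}}, \qquad l \in \{-N+1,\dots,N\}.
$$

\begin{lem}
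\label{lem:func}
Almost surely, uniformly in $\bm z \in \Zc_n$, $j \in J(\bm z)$, $h \in \Hc_n$ and unit vectors $\bm a \in \R^{2N}$,
$$
\max_{t \in \Tc_{j,\bm z,h}}\langle\bm a,\bm\zeta_{j,\bm z,h}(t)\rangle = s_j(\bm z) + o(1).
$$
In particular, $\max_t|\bm\zeta_{j,\bm z,h}(t)|_2 = s_j(\bm z) + o(1)$.
\end{lem}

\begin{proof}[\bf Proof]
It is enough to treat a fixed $\bm a$. Indeed, the result for the basis vectors and their opposites shows that the $\bm\zeta_{j,\bm z,h}(t)$ are eventually uniformly bounded. The maxima are then uniformly Lipschitz in $\bm a$, and convergence on a countable dense subset of the sphere implies uniform convergence.

Fix $\bm a$ and $\eps \in (0,1)$, and abbreviate $s = s_j(\bm z)$ and $\bm\zeta = \bm\zeta_{j,\bm z,h}$. To the tuple $(j,\bm z,h,t)$ we attach the function
$$
f_t(\bm x) = \varphi_t(x_j)\big\{\1(x_i \leq z_i \text{ for all } i \neq j) - \dot C_j(\bm z)\big\}, \qquad \varphi_t(x) = \sum_{l=-N+1}^N a_l\,\1\{t + (l-1)h < x \leq t + lh\},
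$$
which does not otherwise depend on $n$. Writing $\Ex f_t$ for $\Ex f_t(\bm U_1)$, we have $|f_t| \leq 1$ and
$$
\langle\bm a,\bm\zeta(t)\rangle = \{2nh\log(1/h)\}^{-1/2}\sum_{i=1}^n\{f_t(\bm U_i) - \Ex f_t\}.
$$
Given $U_{1j} = x$, the indicator in $f_t(\bm U_1)$ has mean $\dot C_j(\bm z[j,x])$, so that the factor in braces has second moment $s^2 + \{\dot C_j(\bm z[j,x]) - \dot C_j(\bm z)\}\{1 - 2\dot C_j(\bm z)\}$. For large $n$, $\varphi_t$ vanishes outside $[z_j - 2\delta_n,z_j + 2\delta_n]$, and $\int\varphi_t^2 = h$. By~\eqref{eq:mod},
\begin{equation}
\label{eq:f2}
|\Ex f_t^2 - hs^2| \leq \rho_nh.
\end{equation}

\emph{Upper bound:} Let $n_k = \lfloor e^{\sqrt k}\rfloor$, so that $n_{k+1}/n_k \to 1$ and $\sum_k n_k^{-x} < \infty$ for all $x > 0$. Consider a tuple occurring for some $n \in (n_k,n_{k+1}]$, and put $y = (s+\eps)\{2n_kh\log(1/h)\}^{1/2}$. Since $h \geq n_{k+1}^{-2/3}$, we have $y = o(n_kh)$. By the maximal form of Bernstein's inequality and~\eqref{eq:f2}, for large $k$,
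$$
\Pr\left[\max_{n \leq n_{k+1}}\sum_{i=1}^n\{f_t(\bm U_i) - \Ex f_t\} \geq y\right] \leq \exp\left(-\frac{y^2}{2n_{k+1}\Ex f_t^2 + 4y/3}\right) \leq \exp\left\{-\frac{(s+\eps)^2\log(1/h)}{s^2 + \eps^2/2}\right\} \leq h^{1+\eps}.
$$
The grids $\Zc_n$ are nested. The tuples of the block thus involve $O(\log n_k)$ values of $h$, all at most $n_k^{-\beta}$, and there are at most $2d\delta_{n_{k+1}}^{-d}/h$ tuples for each value. The sum of the above probabilities is at most $n_k^{-\beta\eps + o(1)}$. By the Borel--Cantelli lemma, almost surely for large $n$, $\langle\bm a,\bm\zeta(t)\rangle \leq s + \eps$ for all tuples.

\emph{Lower bound:} If $s < \eps$, the upper bound applied to $-\bm a$ gives $\langle\bm a,\bm\zeta(t)\rangle \geq s - 3\eps$. Assume then that $s \geq \eps$. Let $\Pi$ be a Poisson variable with mean $n$, independent of the data, and put
$$
\Theta_t = \sum_{i=1}^{\Pi}f_t(\bm U_i) - n\Ex f_t, \qquad \sigma^2 = n\Ex f_t^2, \qquad \chi(x) = \log\Ex e^{x\Theta_t} = n\Ex(e^{xf_t} - 1 - xf_t).
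$$
Take $\xi = (1-\eps)\{2\log(1/h)\}^{1/2}/\sigma$. By~\eqref{eq:f2}, $\sigma^2 \sim nhs^2 \geq \eps^2n^{1/3}$, so that $\xi \to 0$, whereas $\xi\sigma \to \infty$. Since $e^{-x}\sigma^2 \leq \chi''(x) \leq e^x\sigma^2$ for $x \geq 0$, we get $\chi''(\xi) \sim \sigma^2$, $\chi'(\xi) \sim \xi\sigma^2$ and $\chi(\xi) \sim \xi^2\sigma^2/2$.

Under the probability with density $e^{\xi\Theta_t - \chi(\xi)}$, the variable $\Theta_t$ has mean $\chi'(\xi)$ and variance $\chi''(\xi)$. By Chebyshev's inequality, the event $\{|\Theta_t - \chi'(\xi)| \leq 2\chi''(\xi)^{1/2}\}$ then has probability at least $3/4$. Its original probability is therefore at least
$$
\tfrac34\exp\{\chi(\xi) - \xi\chi'(\xi) - 2\xi\chi''(\xi)^{1/2}\} = h^{(1-\eps)^2 + o(1)} \geq h^{1-\eps}.
$$
On this event, $\{2nh\log(1/h)\}^{-1/2}\Theta_t = (1-\eps)s + o(1) > s - \eps$.

The set $\Tc_{j,\bm z,h}$ contains at least $\delta_n/(2Nh)$ points spaced $2Nh$ apart. The corresponding functions $f_t$ are nonzero on disjoint sets, so that the corresponding $\Theta_t$ are independent. Conditioning on $\{\Pi = n\}$, which has probability at least $1/(e\sqrt n)$, we obtain
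$$
\Pr\left\{\max_{t \in \Tc_{j,\bm z,h}}\langle\bm a,\bm\zeta(t)\rangle \leq s - \eps\right\} \leq e\sqrt n\exp\left(-\frac{\delta_nh^{-\eps}}{2N}\right) \leq e\sqrt n\exp\left(-\frac{\delta_nn^{\beta\eps}}{2N}\right).
$$
There are $n^{o(1)}$ triples $(j,\bm z,h)$, so the Borel--Cantelli lemma applies again. Letting $\eps$ decrease to zero along a sequence completes the proof.
\end{proof}

\begin{lem}
\label{lem:sup}
Almost surely,
$$
\Lambda_n - \frac d2\,\omega_n^{1/2} - o(H_n^{1/2}) \leq \frac{\sup_{\bm u}|\Ex^*A_n(\bm u,\bm V)|}{\{2\log(1/H_n)\}^{1/2}} \leq \Lambda_n + o(H_n^{1/2}).
$$
\end{lem}

\begin{proof}[\bf Proof]
Fix $\eps \in (0,1)$, take $N = \lceil2/\eps^2\rceil$, and let $h$ be the integer power of $2$ in $(\eps H_n/2,\eps H_n]$. By~\eqref{eq:H}, $h \in \Hc_n$ for large $n$, and $\log(1/h) \sim \log(1/H_n)$. Write $\bar\Xi_{j,\bm z} = \Xi_{j,\bm z}/\{2\log(1/H_n)\}^{1/2}$. The constants $c$ below do not depend on $\eps$.

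\emph{Discretization:} Let $\bm z \in \Zc_n$, $j \in J(\bm z)$ and $t \in [z_j,z_j+\delta_n]$. Round $t$ down to a multiple $\hat t$ of $h$. As $z_j \in h\Z$, we have $\hat t \in \Tc_{j,\bm z,h}$. Let $\hat Y_{j,t}$ be obtained by projecting $Y_{j,t}$ on $[-Nh,Nh]$ and rounding down to a multiple of $h$. Since $Nh \geq H_n/\eps$,
\begin{equation}
\label{eq:round}
\Ex^*|Y_{j,t} - \hat Y_{j,t}| \leq h + \Ex^*Y_{j,t}^2/(Nh) \leq 2\eps H_n.
\end{equation}
The function $k_{\hat Y_{j,t}}$ is constant on each interval $((l-1)h,lh]$ and vanishes outside $(-Nh,Nh]$. Let $\bm a_{j,t} \in \R^{2N}$ have components $h^{1/2}k_{\hat Y_{j,t}}(lh)$, $l \in \{-N+1,\dots,N\}$. This correspondence between step functions and vectors is a linear isometry. By~\eqref{eq:k},~\eqref{eq:S} and~\eqref{eq:round},
\begin{equation}
\label{eq:anorm}
\big||\bm a_{j,t}|_2 - S_{n,j}(t)^{1/2}\big| \leq (2\eps H_n)^{1/2}, \qquad \text{and hence} \qquad |\bm a_{j,t}|_2 \leq 3H_n^{1/2}.
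\end{equation}
For $y \in h\Z \cap [-Nh,Nh]$, telescoping gives
$$
M_{j,\bm z}(\hat t + y) - M_{j,\bm z}(\hat t) = \sum_{l=-N+1}^N\{\1(y \geq lh) - \1(lh \leq 0)\}\{M_{j,\bm z}(\hat t + lh) - M_{j,\bm z}(\hat t + (l-1)h)\}.
$$
Thus $\Ex^*\{M_{j,\bm z}(\hat t + \hat Y_{j,t}) - M_{j,\bm z}(\hat t)\} = \{2\log(1/h)\}^{1/2}\langle\bm a_{j,t},\bm\zeta_{j,\bm z,h}(\hat t)\rangle$. By~\eqref{eq:M},~\eqref{eq:round} and Jensen's inequality, the left-hand side differs from $\Xi_{j,\bm z}(t)$ by at most $c\mu_n(3\eps H_n)$. The scalar product is $O(H_n^{1/2})$ by~\eqref{eq:anorm} and Lemma~\ref{lem:func}. Consequently, for large $n$,
\begin{equation}
\label{eq:scalar}
\big|\bar\Xi_{j,\bm z}(t) - \langle\bm a_{j,t},\bm\zeta_{j,\bm z,h}(\hat t)\rangle\big| \leq c(\eps H_n)^{1/2}.
\end{equation}

\emph{Upper bound:} The Cauchy--Schwarz inequality, Lemma~\ref{lem:func},~\eqref{eq:anorm} and~\eqref{eq:scalar} give
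$$
|\bar\Xi_{j,\bm z}(t)| \leq s_j(\bm z)S_{n,j}(t)^{1/2} + c(\eps H_n)^{1/2}.
$$
By~\eqref{eq:addA} and~\eqref{eq:addS}, the ratio in the statement is at most $\Lambda_n + c(\eps H_n)^{1/2}$.

\emph{Lower bound:} Choose $\bm u$ at which the supremum defining $\Lambda_n$ is attained up to $(\eps H_n)^{1/2}$, and $\bm z$ whose cell contains $\bm u$. Lemma~\ref{lem:func} is uniform in the cell and in the direction, so it applies to these data-dependent choices. For each $j \in J(\bm z)$, it provides a point $t_j \in \Tc_{j,\bm z,h}$ such that
$$
\langle\bm a_{j,u_j},\bm\zeta_{j,\bm z,h}(t_j)\rangle \geq \{s_j(\bm z) - o(1)\}|\bm a_{j,u_j}|_2, \qquad |\bm\zeta_{j,\bm z,h}(t_j)|_2 \leq 1/2 + o(1).
$$
Since $|t_j - u_j| \leq \delta_n \leq 1/\log n$, the last expression for $Y_{j,t}$ in~\eqref{eq:S}, together with~\eqref{eq:k} and translation invariance, gives
$$
\|k_{Y_{j,t_j}} - k_{Y_{j,u_j}}\|_2 \leq \omega_n^{1/2} + \{n^{-1/2}|\alpha_{n,j}(t_j) - \alpha_{n,j}(u_j)|\}^{1/2}.
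$$
The quantity in braces is at most $cn^{-1/2}\mu_n(\delta_n)$, which is $o(H_n)$ by~\eqref{eq:H}. With~\eqref{eq:round}, we deduce that $|\bm a_{j,t_j} - \bm a_{j,u_j}|_2 \leq \omega_n^{1/2} + c(\eps H_n)^{1/2}$. Using~\eqref{eq:anorm},~\eqref{eq:scalar} and $\omega_n \leq H_n$, we obtain
$$
\bar\Xi_{j,\bm z}(t_j) \geq s_j(\bm z)S_{n,j}(u_j)^{1/2} - \tfrac12\omega_n^{1/2} - c(\eps H_n)^{1/2}, \qquad j \in J(\bm z).
$$
The point with components $t_j$ for $j \in J(\bm z)$ and $u_j$ for $j \notin J(\bm z)$ belongs to the cell of $\bm z$. Applying~\eqref{eq:addA} at this point and~\eqref{eq:addS} at $\bm u$ shows that the ratio in the statement is at least $\Lambda_n - d\omega_n^{1/2}/2 - c(\eps H_n)^{1/2}$. It remains to let $\eps$ decrease to zero along a sequence.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Theorem~\ref{thm:lil} and the corollaries}

We begin with three properties of $\Gamma_\lambda$. Under Conditions~\ref{cond:var} and~\ref{cond:shape}, $\Ex Z^2 \leq 1$. The functional $\Gamma_0$ does not involve $Z$.

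First, $\psi(\sigma,x) = \|k_{\sigma Z - x}\|_2^2$ is positively homogeneous of degree one. Together with~\eqref{eq:k}, this gives, for $x > 0$,
\begin{equation}
\label{eq:Gamma}
\Gamma_{x\lambda}(x\bm f) = x^{1/2}\Gamma_\lambda(\bm f), \qquad |\Gamma_\lambda(\bm f) - \Gamma_{\lambda'}(\tilde{\bm f})| \leq \frac d2\Big\{|\lambda - \lambda'| + \max_j\sup_t|f_j(t) - \tilde f_j(t)|\Big\}^{1/2}.
\end{equation}

Second, for fixed $u_j \in (0,1)$, the continuous function $\dot C_j$ goes from $0$ to $1$ as the other components go from $0$ to $1$. Hence
\begin{equation}
\label{eq:half}
\max\{s_j(\bm u) : u_j = t\} = 1/2, \qquad t \in (0,1).
\end{equation}

Third, by the compact law of the iterated logarithm for multivariate empirical d.f.s \cite{Wic73,KueDud80}, the sequence $\bm\alpha_n/(2\ell_n)^{1/2}$ is almost surely relatively compact for the uniform norm. Its limit points are exactly the $\bm f$ of the form $f_j(t) = \Ex[\{\1(U_{1j} \leq t) - t\}\phi(\bm U_1)]$, $j \in \{1,\dots,d\}$, with $\Ex\phi(\bm U_1)^2 \leq 1$. For fixed $\bm u$, the vector $(f_1(u_1),\dots,f_d(u_d))$ then ranges over a compact convex set with support function $\bm y \mapsto \{\bm y^\top\Sigma(\bm u)\bm y\}^{1/2}$, that is, over $\Ec(\bm u)$. Using~\eqref{eq:Gamma} and interchanging two suprema, we find that, if $\lambda_n \to \lambda < \infty$, then almost surely
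\begin{equation}
\label{eq:strassen}
\limsup_{n \to \infty}\Gamma_{\lambda_n}\big(\bm\alpha_n/(2\ell_n)^{1/2}\big) = \sup_{\bm u \in [0,1]^d}\ \sup_{\bm x \in \Ec(\bm u)}\sum_{j=1}^d s_j(\bm u)\,\psi\big(\lambda g(u_j)^{1/2},x_j\big)^{1/2}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lil}]
By~\eqref{eq:H}, $H_n = O((\ell_n/n)^{1/2})$ and $2\log(1/H_n) \sim \log n$. We also have $\omega_n \leq b_n = o((\ell_n/n)^{1/2})$ and $n^{1/2}b_n^p = O(n^{-1/4}\ell_n^{3/4}) = o(r_n)$. Theorem~\ref{thm:path} therefore gives $\Delta_n = (\log n)^{1/2}\Lambda_n + o(r_n)$. By~\eqref{eq:k} and~\eqref{eq:S}, $S_{n,j}(t)^{1/2}$ differs from $n^{-1/4}|\alpha_{n,j}(t)|^{1/2}$ by at most $b_n^{1/2}$. Hence
$$
\Delta_n/r_n = 2^{1/4}\,\Gamma_0\big(\bm\alpha_n/(2\ell_n)^{1/2}\big) + o(1),
$$
and~\eqref{eq:lil} follows from~\eqref{eq:strassen}. The maximum of $|x_j|$ over $\Ec(\bm u)$ is $g(u_j)^{1/2} \leq 1/2$, which gives $K(C) \leq 2^{-5/4}d$. Keeping only the first summand in $K(C)$ and using~\eqref{eq:half} with $t = 1/2$ gives $K(C) \geq 2^{-5/4}$.
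\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:ratio}]
Put $Z_t = b_n\, g(t)^{1/2}Z$. We claim that
\begin{equation}
\label{eq:shape}
\max_j\sup_{t \in [0,1]}\|k_{W_{j,t} - t} - k_{Z_t}\|_1 = o(1)\,b_n.
\end{equation}
This is trivial if $b_n = 0$. Otherwise, by compactness, it is enough to check it along sequences $t_n \to t$. If $t \in \{0,1\}$, the norm is at most $2b_n\, g(t_n)^{1/2} = o(b_n)$. If $t \in (0,1)$, the survival functions of the standardized variables in Condition~\ref{cond:shape} converge almost everywhere to that of $Z$. The differences are bounded by $\min(1,x^{-2})$ by Chebyshev's inequality, and dominated convergence applies.

From~\eqref{eq:shape},~\eqref{eq:k} and the uniform continuity of $g^{1/2}$, we get $\omega_n = o(H_n)$ and
$$
S_{n,j}(t)^{1/2} = \psi\big(b_n\, g(t)^{1/2},n^{-1/2}\alpha_{n,j}(t)\big)^{1/2} + o(H_n^{1/2}).
$$
The assumption $nb_n^{2p-1} = o(\log n)$ implies that $\eps_n = o(H_n^{1/2})$ in Theorem~\ref{thm:path}. Hence
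$$
\Delta_n/\{2\log(1/H_n)\}^{1/2} = n^{-1/4}\,\Gamma_{\sqrt nb_n}(\bm\alpha_n) + o(H_n^{1/2}).
$$
As $Z$ is non-degenerate, the continuous homogeneous function $\psi$ vanishes only at the origin. Thus $\psi(\sigma,x) \geq c_Z(\sigma + |x|)$ for some $c_Z > 0$. By~\eqref{eq:half}, the first term on the right-hand side is then at least $\frac12\{c_Z\max(b_n/2,D_n)\}^{1/2} \geq \frac12(c_ZH_n/3)^{1/2}$. This proves~\eqref{eq:ratio}.

In cases (i) and (ii), $2\log(1/H_n) \sim \log n$. The convergence in distribution in (i) follows from~\eqref{eq:ratio},~\eqref{eq:Gamma}, Donsker's theorem and the continuous mapping theorem. If $0$ is a median of $Z$, then $\psi(\sigma,x) \geq \psi(\sigma,0)$, so that $\Gamma_\lambda(\bm f) \geq \Gamma_\lambda(\bm 0)$ for all $\bm f$. In view of~\eqref{eq:Gamma}, the claim on the lower limit follows once we know that $\liminf\sqrt nD_n = 0$ almost surely. For $\eps > 0$, the event that $\sqrt nD_n < \eps$ infinitely often has probability at least $\Pr\{\max_j\sup_t|B_j(t)| < \eps\}$. This is positive, because the support of a centered Gaussian measure on a separable Banach space contains the origin. By the Hewitt--Savage law, the event has probability one.

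Statement (ii) follows from~\eqref{eq:ratio},~\eqref{eq:Gamma} and~\eqref{eq:strassen}. In case (iii), $D_n = o(b_n)$ by~\eqref{eq:H}. Hence $H_n \sim b_n$ and, by~\eqref{eq:Gamma}, $n^{-1/4}\Gamma_{\sqrt nb_n}(\bm\alpha_n) = b_n^{1/2}\{\Gamma_1(\bm 0) + o(1)\}$, which gives the stated limit.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:worst}]
Let $Y$ have mean $y$ and variance $\sigma^2$ under $\Pr^*$, and put $\vartheta = \Pr^*(Y > 0)$. Then $|k_Y| \leq \vartheta$ on $(0,\infty)$ and $|k_Y| \leq 1 - \vartheta$ on $(-\infty,0]$. Therefore
$$
\|k_Y\|_2^2 \leq \vartheta\,\Ex^*Y^+ + (1-\vartheta)\,\Ex^*Y^- = \Ex^*[Y\{\1(Y > 0) - \vartheta\}] + (2\vartheta - 1)y \leq \sigma/2 + |y|,
$$
where the last step bounds a covariance by the Cauchy--Schwarz inequality. By~\eqref{eq:S}, $S_{n,j}(t) \leq b_n\, g(t)^{1/2}/2 + D_n$. As $D_n = o(b_n)$, we get $\Lambda_n \leq (b_n/2)^{1/2}\{K'(C) + o(1)\}$, and the bound follows from Theorem~\ref{thm:path}. The two-point distributions satisfy Conditions~\ref{cond:var} and~\ref{cond:shape} with $Z$ uniform on $\{-1,1\}$. Then $\psi(1,0) = 1/2$, and Corollary~\ref{cor:ratio}~(iii) gives equality.
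\end{proof}

\subsection{Complements}
\label{sec:compl}

\emph{Conditions~\ref{cond:first} and~\ref{cond:second} imply Condition~\ref{cond:taylor} with $p = 2$:} We may assume that $v_j = u_j$ whenever $g(u_j) = 0$. Put $x_j = |v_j - u_j|/g(u_j)^{1/2}$ and $J = \{j : g(u_j) > 0,\ |v_j - u_j| \leq g(u_j)/2\}$. Let $\bm v'$ agree with $\bm v$ on $J$ and with $\bm u$ elsewhere. By the Lipschitz property of $C$,
$$
|T(\bm u,\bm v) - T(\bm u,\bm v')| \leq 2\sum_{j \notin J}|v_j - u_j| \leq 4\sum_{j \notin J}x_j^2.
$$
For $\bm w$ on the segment from $\bm u$ to $\bm v'$ and $j \in J$, we have $g(w_j) \geq g(u_j)/2$. Hence $|\ddot C_{ij}(\bm w)| \leq 2L_0\{g(u_i)g(u_j)\}^{-1/2}$ for $i,j \in J$. Taylor's formula gives $|T(\bm u,\bm v')| \leq L_0(\sum_{j \in J}x_j)^2 \leq dL_0\sum_{j \in J}x_j^2$, so that one can take $L = \max(4,dL_0)$.

\emph{Formula~\eqref{eq:gauss}:} The Gaussian copula with correlation $\theta \in (-1,1)$ satisfies Conditions~\ref{cond:first} and~\ref{cond:second} \cite[Section~5]{Seg12}, and $\tau = (2/\pi)\arcsin\theta$. The derivative of $C(\bm u)$ with respect to $\theta$ is the bivariate normal density evaluated at the normal quantiles of $u_1$ and $u_2$. It is largest at $\bm u = (1/2,1/2)$, where it equals $(2\pi)^{-1}(1-\theta^2)^{-1/2}$. Hence $|C(\bm u) - u_1u_2| \leq |\tau|/4$. For $\bm x \in \Ec(\bm u)$, it follows that
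$$
(|x_1| + |x_2|)^2 \leq g(u_1) + g(u_2) + 2|C(\bm u) - u_1u_2| \leq \frac{1+|\tau|}{2}, \qquad \sum_{j=1}^2s_j(\bm u)|x_j|^{1/2} \leq \left(\frac{|x_1| + |x_2|}{2}\right)^{1/2}.
$$
At $\bm u = (1/2,1/2)$ we have $s_1(\bm u) = s_2(\bm u) = 1/2$, and $\Ec(\bm u)$ has a major axis along one of the two diagonals. All the inequalities are equalities at the endpoints of that axis, which gives~\eqref{eq:gauss}.

\emph{The exponent $3/2$:} For $p \in (1,3/2)$, let
$$
C(u_1,u_2) = u_1u_2 + \tfrac12\big(|u_1 - \tfrac12|^p - 2^{-p}\big)g(u_2).
$$
This is a copula, with density at least $1 - p/2$. Its gradient is H\"older continuous of order $p-1$, so that Condition~\ref{cond:first} and the inequality of Condition~\ref{cond:taylor} hold. Take $b_n = 0$ and $\bm u = (1/2,1/2)$, where $T(\bm u,\bm v) = |v_1 - 1/2|^p/8 + O(|\bm v - \bm u|_\infty^2)$. Neither~\eqref{eq:decomp}, nor Lemma~\ref{lem:basic}, nor~\eqref{eq:Aj} relies on Condition~\ref{cond:taylor}. They give
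$$
\Cb_n(\bm u) - \tilde\Cb_n(\bm u) = \sqrt n\,|V_1 - 1/2|^p/8 + O(r_n).
$$
By~\eqref{eq:VY} and the law of the iterated logarithm for $G_{n,1}(1/2)$, almost surely $|V_1 - 1/2| \geq n^{-1/2}$ infinitely often. Since $(1-p)/2 > -1/4$, we conclude that $\limsup\Delta_n/r_n = \infty$.

\emph{The bias term:} Let $C(u_1,u_2) = u_1u_2$, so that $p = 2$. Take binomial margins of degree $m \sim n^\gamma$ with $0 < \gamma < 2/3$, and let the two components of $\bm W_{\bm u}$ be comonotone. Here $b_n = m^{-1/2}$. At $\bm u = (1/2,1/2)$, we have $\Ex^*T(\bm u,\bm V) = \Ex^*\{(V_1 - 1/2)(V_2 - 1/2)\} \sim b_n^2/4$ by~\eqref{eq:q}. The other terms in~\eqref{eq:decomp} are $O(e_n) = o(n^{1/2}b_n^2)$. Together with Theorem~\ref{thm:path}, this shows that $\Delta_n$ is almost surely of exact order $n^{1/2}b_n^2$.

\end{document}
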